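\documentclass[review]{elsarticle}
\usepackage{fullpage,amsmath,amssymb,amsthm,float,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}
\begin{frontmatter}
\title{A short proof of Pareto-optimality for analytic Benders cuts in
uncapacitated facility location and network design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Pearce and Forbes that their analytic
Benders cut for the Dynamic Uncapacitated Facility Location and Network Design
Problem (DUFLNDP) is Pareto-optimal. One chain of inequalities determines the node
coefficients of any cut which is at least as strong, and the dual constraints then
prevent that cut from having better arc coefficients. No arc is ever opened and no
modified sub-problem is solved. The proof requires only that a facility can be
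added to the current solution. The original proof uses this condition implicitly,
and we show that the theorem is false without it.
\end{abstract}
\end{frontmatter}

\section{Introduction}

In this paper we simplify the proof that a Benders cut built from shortest path
distances is Pareto-optimal. In particular, we show that the arc coefficients,
which take the most work in the existing proof, can be handled by a single
application of the dual constraints.

Benders decomposition \cite{Benders} obtains its cuts from dual solutions of a
sub-problem, and different optimal dual solutions can give cuts of very different
strength. Magnanti and Wong \cite{MW} introduce Pareto-optimality as a way of
choosing between them, and apply it to facility location. Magnanti, Mireault and
Wong \cite{MMW} study such cuts for uncapacitated network design, where the
sub-problems are shortest path problems. More recently, Brandenberg and Stursberg
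\cite{BS} relate Pareto-optimal cuts to facet-defining cuts, and show how the
relationship depends on the feasible set of the master problem. Fang, Byeon and
Yang \cite{FBY} test dominance over the unit box by changing one coordinate of the
current solution at a time.

We are concerned with the DUFLNDP of Ghaderi and Jabalameli \cite{GJ}. Pearce and
Forbes \cite{PF} decompose it by client and time period, construct a cut
analytically, and prove in their Theorem~3 that this cut is Pareto-optimal. (All
references to \cite{PF} are to the preprint of March 2017.) Their method is to
find, for every coefficient, a modified network on which the cut equals the true
routing cost. They first open a facility at the source, then at each other node,
and then open each closed arc, with three cases to distinguish.

We keep their idea of opening one facility at a time, starting with the source.
The rest of their argument is replaced by two standard facts about shortest path
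duals, of the kind used in \cite{MMW}: potential differences are bounded by path
lengths, and the potentials determine the least feasible arc multipliers. Our
contribution is to apply these facts to the competing cut.

Section~\ref{SecModel} sets out the part of the model that we need, and
Section~\ref{SecBD} contains the cut and the proof. In Section~\ref{SecDisc} we
compare the two arguments and show the limits of the theorem, before concluding in
Section~\ref{SecConc}.

\section{Model Formulation}\label{SecModel}

The master problem decides which facilities and arcs are open in each time period,
subject to budgets. Each client is then routed to its nearest open facility. Since
a cut concerns only one client $k$ and one time period, we fix both and omit their
indices. Otherwise the notation follows \cite{PF}.

\subsection*{Sets}
\begin{tabular}{rl}
\hline
$N$ & Nodes, including the source $k$\\
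$A$ & Existing and potential arcs, $A\subseteq N\times N$\\
$Y$ & Configurations $y=(W,X)$ that feasible master solutions take in this period\\
\hline
\end{tabular}

\subsection*{Parameters}
\begin{tabular}{rl}
\hline
$\rho_{ij}$ & Non-negative unit routing cost, or length, of arc $(i,j)\in A$\\
\hline
\end{tabular}

\subsection*{Variables}
\begin{tabular}{rl}
\hline
$W_i$ & Binary indicator of an open facility at $i\in N$\\
$X_{ij}$ & Binary indicator that arc $(i,j)\in A$ is open\\
$Z_{ij}$ & Share of the client's demand sent along $(i,j)\in A$\\
$\theta$ & The master problem's estimate of the client's unit routing cost\\
\hline
\end{tabular}

\section{Benders Decomposition}\label{SecBD}

\subsection{Sub-Problems}

Given a configuration $y=(W,X)$, the sub-problem is to minimise
$\sum_{(i,j)\in A}\rho_{ij}Z_{ij}$ subject to:
\begin{align*}
W_k+\sum_j Z_{kj}&\geq 1\\
\sum_j Z_{ji}-\sum_j Z_{ij}&\leq W_i && \forall i\in N\setminus\{k\}\\
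Z_{jk}&=0 && \forall (j,k)\in A\\
0\leq Z_{ij}&\leq X_{ij} && \forall (i,j)\in A
\end{align*}
The constraints of its dual do not depend on $y$. They are:
\begin{align}
&\gamma_i-\gamma_j\leq\rho_{ij}+\lambda_{ij}
  && \forall (i,j)\in A,\ j\neq k \tag{D1}\label{D1}\\
&\gamma_i\geq 0,\quad\lambda_{ij}\geq 0
  && \forall i\in N,\ \forall (i,j)\in A \tag{D2}\label{D2}
\end{align}
A \emph{Benders cut} is an inequality
\begin{equation}
\theta\geq\gamma_k-\sum_{i\in N}\gamma_iW_i-\sum_{(i,j)\in A}\lambda_{ij}X_{ij}
\tag{BC}\label{BC}
\end{equation}
in which $(\gamma,\lambda)$ satisfies \eqref{D1} and \eqref{D2}. The right-hand
side is the dual objective. We write it as $\bar\theta(y)$ for the dual variables
$(\bar\gamma,\bar\lambda)$, and as $\hat\theta(y)$ for $(\hat\gamma,\hat\lambda)$.

\subsection{Analytic solution of the sub-problems}

Let $y^*=(W^*,X^*)\in Y$ be the current solution. The words \emph{open} and
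\emph{closed} refer to $y^*$. Algorithm~\ref{Alg} restates Algorithm~1 of
\cite{PF}. As there, it applies when the sub-problem is feasible and the facility
at $k$ is closed.

\begin{algorithm}[H]
\caption{Dual variables for the analytic cut of Pearce and Forbes}\label{Alg}
\begin{algorithmic}
\State $D_i\leftarrow$ distance from $k$ to $i$ along open arcs ($\infty$ if there
is no path), for all $i\in N$
\State $i^*\leftarrow$ a nearest open facility, and $L\leftarrow D_{i^*}$
\State $\bar\gamma_i\leftarrow L-\min(L,D_i)$ for all $i\in N$
\State $\bar\lambda_{ij}\leftarrow\max(0,\bar\gamma_i-\bar\gamma_j-\rho_{ij})$ for
closed arcs, and $\bar\lambda_{ij}\leftarrow 0$ for open arcs
\end{algorithmic}
\end{algorithm}

For $i\in N$, let $y^i$ be $y^*$ with $W_i$ set to $1$, so that $y^i=y^*$ if $i$
is already open. We have $\bar\gamma_k=L$, and the dual variables vanish on open
facilities and open arcs. Therefore
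\begin{equation}
\bar\theta(y^i)=L-\bar\gamma_i=\min(L,D_i)\qquad\forall i\in N.\label{Val}
\end{equation}
For completeness, we first confirm that the algorithm does give a Benders cut
\cite[Theorem~1]{PF}.

\begin{theorem}
The pair $(\bar\gamma,\bar\lambda)$ is an optimal dual solution at $y^*$.
\end{theorem}

\begin{proof}
Constraints \eqref{D2} hold by construction, as does \eqref{D1} on closed arcs. On
an open arc $D_j\leq D_i+\rho_{ij}$, so $\min(L,D_j)\leq\min(L,D_i)+\rho_{ij}$,
which is \eqref{D1}. The dual objective $\bar\theta(y^*)=L$ equals the cost of
sending the demand along a shortest path to $i^*$.
\end{proof}

\subsection{Pareto-optimality of the analytic cut}

We use the definition of Magnanti and Wong \cite{MW}, as in \cite{PF}.

\begin{definition}
The cut $\theta\geq\hat\theta(y)$ dominates the cut $\theta\geq\bar\theta(y)$ if
$\hat\theta\geq\bar\theta$ throughout $Y$, with strict inequality somewhere in
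$Y$. A Benders cut is Pareto-optimal if no Benders cut dominates it.
\end{definition}

Dominance gives information only at points of $Y$. By applying it at each $y^i$,
the proof in \cite{PF} implicitly assumes that
\begin{equation}
y^i\in Y\qquad\forall i\in N.\tag{F}\label{F}
\end{equation}
We state this assumption explicitly, and require nothing else of $Y$.

\begin{theorem}\label{Main}
Under \eqref{F}, the cut $\theta\geq\bar\theta(y)$ given by Algorithm~\ref{Alg} is
Pareto-optimal.
\end{theorem}

\begin{proof}
Let $(\hat\gamma,\hat\lambda)$ give a Benders cut with $\hat\theta\geq\bar\theta$
on $Y$. At $y^k$ this says
\[
0=\bar\theta(y^k)\leq\hat\theta(y^k)
=-\sum_{i\in N}\hat\gamma_iW^*_i-\sum_{(i,j)\in A}\hat\lambda_{ij}X^*_{ij},
\]
so by \eqref{D2}, $\hat\gamma$ and $\hat\lambda$ vanish on open facilities and
open arcs. Hence, for every node $i$,
\begin{equation}
\min(L,D_i)=\bar\theta(y^i)\leq\hat\theta(y^i)=\hat\gamma_k-\hat\gamma_i\leq D_i.
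\label{Chain}
\end{equation}
For finite $D_i$, the last inequality is the sum of \eqref{D1} along a shortest
simple path of open arcs from $k$ to $i$.

Taking $i=i^*$ in \eqref{Chain} gives $\hat\gamma_k=L$. The difference
$\hat\gamma_k-\hat\gamma_i$ is then at most $L$ as well as at most $D_i$, so
\eqref{Chain} forces $L-\hat\gamma_i=\min(L,D_i)$. That is,
$\hat\gamma=\bar\gamma$.

Finally, if $\bar\lambda_{ij}>0$ then $\bar\gamma_j<\bar\gamma_i\leq L$, so
$j\neq k$, and \eqref{D1} gives
$\hat\lambda_{ij}\geq\bar\gamma_i-\bar\gamma_j-\rho_{ij}=\bar\lambda_{ij}$. Thus
$\hat\lambda\geq\bar\lambda$, so $\hat\theta\leq\bar\theta$ throughout $Y$, and
the cut is not dominated.
\end{proof}

\section{Discussion}\label{SecDisc}

\subsection{Comparison with the original proof}

The proof in \cite{PF} must determine the optimal routing cost of each modified
network, in order to check that the cut is tight there. The proof above only
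compares two affine functions at the points $y^i$. It needs neither the lemma on
tight points nor the three cases for closed arcs.

It also assumes less. The original argument needs \eqref{F} and, for each closed
arc, a point of $Y$ at which that arc has been added. Since we never change $X^*$,
Theorem~\ref{Main} holds under any constraints on the arcs, including an exhausted
arc budget or the requirement $X_{ij}=X_{ji}$. The further assumption in
\cite{PF}, that some other node is closer to $k$ than $i^*$ is, is not used either.

Nothing is lost by appealing to \eqref{D1}. Suppose the competing inequality is
only known to have the form \eqref{BC}, with non-negative coefficients, and to be
a lower bound on the routing cost at every binary configuration. The two uses of
\eqref{D1} can then be replaced as follows. Validity at $y^i$ gives
$\hat\theta(y^i)\leq D_i$, so \eqref{Chain} holds and $\hat\gamma=\bar\gamma$.
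Validity at $y^j$ with a closed arc $(i,j)$ added, a point used in \cite{PF},
gives
\[
L-\bar\gamma_j-\hat\lambda_{ij}\leq\min(L,D_i+\rho_{ij})
\leq L-\bar\gamma_i+\rho_{ij},
\]
so again $\hat\lambda\geq\bar\lambda$.

\subsection{The facility budget}

Condition \eqref{F} is automatic if cuts are compared over all binary
configurations, or over all those with feasible sub-problems. It can fail if $Y$
is restricted by a facility budget which has been spent, and so can the
conclusion.

Take one time period and a path $k,a,b,c$ whose links have length $1$ and already
exist in both directions. No facility exists initially, each costs $1$ to build,
and the budget is $1$. With the facility at $b$ and at $c$ respectively,
Algorithm~\ref{Alg} gives
\[
\theta\geq 2-2W_k-W_a\qquad\text{and}\qquad\theta\geq 3-3W_k-2W_a-W_b.
\]
The second right-hand side exceeds the first by $1-W_k-W_a-W_b$. This is
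non-negative on $Y$ and equals $1$ when the facility is at $c$, so the first cut
is dominated. The example meets the assumptions stated in \cite{PF}, since $k$ is
closed and $a$ is closer than $b$. No proof of the theorem can therefore simply
omit \eqref{F}.

\subsection{The second analytic cut}

Algorithm~2 of \cite{PF} produces another cut. It takes
$\gamma_i=\max(0,\min(L-D'_i,\bar D_i))$, where $D'_i$ is the distance from $k$ to
$i$ using all arcs and $\bar D_i$ is the distance from $i$ to an open facility
using open arcs. It then computes $\lambda$ from $\gamma$ as in
Algorithm~\ref{Alg}. This cut is not covered by Theorem~3 of \cite{PF}, but is
said there, without a proof being given, to be Pareto-optimal too. That is not
true in general, even with no budgets.

Take nodes $k,a,b,c$, with open facilities at $a$ and $c$. All links are two-way.
The links $kb$ and $kc$ are open, with lengths $3$ and $4$, and the links $ka$ and
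$ab$ are closed, each with length $1$. Then $L=4$, $D_b=3$, $D'_b=2$ and
$\bar D_b=7$. The first and second algorithms give, respectively,
\[
\theta\geq 4-4W_k-W_b-3X_{ka}\qquad\text{and}\qquad
\theta\geq 4-4W_k-2W_b-3X_{ka}-X_{ba}.
\]
The first cut is at least as strong everywhere and strictly stronger at $y^b$, so
it dominates the second.

\section{Conclusion}\label{SecConc}

The analytic cut of Pearce and Forbes is Pareto-optimal whenever any one facility
can be added to the current solution. For a competing cut, dominance bounds the
node coefficients from above and dual feasibility bounds them from below. Once
they are fixed, the analytic arc coefficients are already as small as the dual
allows.

\end{document}
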